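# Following a Road with One Test per Column: A Sharp Condition for Reliable Tracking in Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A road crosses a planar image as a symmetric aperiodic random walk with bounded steps of variance $\sigma^2$. Given the road, the pixels are independent and take finitely many values, with pmf $p_1$ on the road and a positive pmf $p_0$ elsewhere. A tracker goes through the $N$ columns in order and tests one pixel of its choice in each. Let $\chi^2$ be the chi-square divergence of $p_1$ from $p_0$. As $p_1\to p_0$, we show that tracking has a sharp phase transition at $\chi\log N=\kappa\sigma$, where $\kappa$ is an absolute constant. Below it, no tracker is asymptotically better than one that ignores the image. Above it, the least mean error is $\exp((\kappa\sigma+o(1))/(2\chi))$. A single tracker, which knows the step law but neither pmf, attains this rate and has bounded mean error for every $p_1\ne p_0$.

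Keywords: road tracking, active testing, phase transition, unknown distributions, stochastic control.

## 1 Introduction

Geman and Jedynak (1996) tracked roads in satellite images by active testing: their algorithm reads a small part of the image and uses the previous answers to decide where to look next. Tracking broke down abruptly as the clutter increased. Yuille and Coughlan (2000) and Yuille et al. (2001) related this to a phase transition in a simplified model. Jedynak and Karakos (2006) located the transition exactly when the road is one of $M+1$ disjoint lines of length $N$. It occurs at $\log M=ND(p_1,p_0)$, where $D$ is the Kullback-Leibler divergence, and it does not move when the distributions are unknown.

In a planar image the candidate roads overlap, and the picture changes. Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) showed that a planar path can be detected with a vanishing signal. Using methods of statistical physics, Kim and Lamacraft (2025) and Gerbino et al. (2026) found that a random walk is localized at every signal level, to within a distance of order $1/D$. McCulloch and Nahum (2026) treat higher dimensions. In these works every pixel is read, and Gerbino et al. close by asking about protocols that use past observations to reduce the effort. Castro and Tánczos (2017) allow one adaptive noisy test per step, as we do, but they study the detection of anomalies that jump to uniformly random places.

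We return to the original question of when active testing can follow a road in the plane. First, we show that, with one test per column, there is a sharp phase transition for faint roads, and we find the optimal error to leading exponential order. This error is exponential in $1/\sqrt D$, so a small loss of contrast ruins the track. Second, we show that both the transition and the exponent stay the same when the distributions are unknown.

Let $S_0=0,S_1,S_2,\dots$ be a random walk on $\mathbb Z$, the *road*. Its steps are symmetric and bounded, with variance $\sigma^2$. They are aperiodic, in the sense that their characteristic function satisfies $|\varphi(k)|<1$ for $0<|k|\le\pi$. Given the road, the pixels $X_m^n$, in line $m\in\mathbb Z$ and column $n\ge1$, are independent random variables with values in a finite set $\mathcal X$. Their probability mass function (pmf) is $p_1$ if $m=S_n$ and $p_0$ otherwise. We assume that $p_0>0$ and $p_1\ne p_0$, and we put

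$$\chi^2=\sum_{a\in\mathcal X}\frac{(p_1(a)-p_0(a))^2}{p_0(a)}.$$

For $n=1,2,\dots$, a *tracker* chooses a line $x_n$, reads $Y_n=X^n_{x_n}$, and announces an estimate $\hat S_n\in\mathbb Z$. It may use all the answers received so far, the step law, and its own coins. Its error is

$$e(N)=\frac1N\sum_{n=1}^N E|\hat S_n-S_n|.$$

Logarithms are natural.

## 2 Known distributions

Let $e^*(N)$ be the infimum of $e(N)$ over trackers that know $p_0$, $p_1$ and $N$. The best error that can be achieved without looking at the image is

$$e_0(N)=\frac1N\sum_{n=1}^NE|S_n|,$$

which is of order $\sqrt N$. We begin with an elementary bound for tests that are not adaptive.

**Theorem 1** *If $x_1,\dots,x_N$ are fixed in advance, then*

$$e(N)\ge\big(1-C(\chi^2\log 2N)^{1/4}\big)\,e_0(N),$$

*where $C$ depends only on the step law.*

This scale is familiar. When all the tests are in one line, the likelihood ratio is the partition function of the marginal disordered pinning model, whose characteristic length is exponential in $1/\chi^2$. See Giacomin et al. (2010), Caravenna et al. (2017) and Berger and Lacoin (2018). Our main result is that active testing replaces $1/\chi^2$ by $1/\chi$, with a sharp constant.

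**Theorem 2** *There is an absolute constant $\kappa\in[2\pi,\infty)$ with the following property. Fix $p_0$ and the step law, let $p_1\to p_0$, and let $N$ depend on $p_1$.*

$$\textit{If }\ \limsup\chi\log N<\kappa\sigma,\quad\textit{then}\quad \frac{e^*(N)}{e_0(N)}\to1. \tag{1}$$

$$\textit{If }\ \liminf\chi\log N>\kappa\sigma,\quad\textit{then}\quad \frac{e^*(N)}{e_0(N)}\to0\ \textit{ and }\ e^*(N)=\exp\frac{\kappa\sigma+o(1)}{2\chi}. \tag{2}$$

Since $\chi^2\sim2D(p_1,p_0)$, the transition is at $\sqrt{2D(p_1,p_0)}\,\log N=\kappa\sigma$. The constant $\kappa$ is given by a variational formula in Section 5.2. We do not know its numerical value.

Here is an informal explanation. A nearby road visits a fixed line about $\sqrt T$ times in $T$ columns. The noise in $T$ answers is also of order $\sqrt T$. The signal-to-noise ratio $\beta$ of the sum of the answers is therefore of order $\chi$ at every scale. Now suppose that we stay in place after a high sum and move away after a low one, as in the win-stay, lose-shift rule of Robbins (1952). This multiplies the number of encounters with the road by $1+c\beta$. The improved procedure can then be used as a building block at a larger scale. The best such scheme gives

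$$\frac{d\beta}{d\log T}=\frac{\beta^2}{\kappa\sigma},$$

and the solution started from $\beta=\chi$ explodes at $\log T=\kappa\sigma/\chi$. Most of the proof is devoted to showing that the same constant governs both what can and what cannot be done.

Note: Theorem 2 also holds for Gaussian pixels, $p_0=\mathcal N(0,1)$ and $p_1=\mathcal N(\mu,1)$, as $\mu\to0$. The lower bounds use only a bounded third moment of $(p_1/p_0-1)/\chi$. For the upper bound, quantize the pixels into finitely many intervals, losing an arbitrarily small fraction of the Fisher information.

## 3 Unknown distributions

Suppose now that neither pmf is given. The clutter pmf can be estimated from pixels that the road cannot reach. The road pmf is harder to learn, because the tracker does not know which of its tests fell on the road. Our tracker guesses at random how the road differs from the clutter and by how much. It amplifies the resulting procedure as described above, and it searches wider and wider around its last estimate until an alarm occurs.

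**Theorem 3** *There is a tracker, depending only on $\mathcal X$ and the step law, such that*

$$\sup_N e(N)<\infty\quad\textit{for all } p_0>0 \textit{ and } p_1\ne p_0, \tag{3}$$

*and such that, for every fixed $p_0>0$, as $p_1\to p_0$,*

$$\sup_N e(N)\le\exp\frac{\kappa\sigma+o(1)}{2\chi}. \tag{4}$$

Thus one test per column is enough to follow any road of this model forever, however faint it is. By Theorem 2, knowing the distributions would improve neither the threshold nor the exponent in (4). The tracker is defined in Section 5.5.

## 4 Conclusions

Active tracking of a faint random-walk road, with one test per column, has a sharp phase transition at $\chi\log N=\kappa\sigma$, whether or not the distributions are known. The alphabet, the pmfs and the step law enter this condition only through $\chi$ and $\sigma$.

Our lower bounds concern trackers that can neither save tests for later nor return to earlier columns. We have not tried to make the tracker of Theorem 3 computationally efficient. We conjecture that with $K$ tests per column the results hold with $\chi\sqrt K$ in place of $\chi$. It would also be interesting to compute $\kappa$, and to decide whether the greedy entropy rule of Geman and Jedynak attains the order $1/\chi$.

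## 5 Proofs

Write $q_t(x)=P(S_t=x)$. Then $q_t\le C/\sqrt t$, and $|\varphi(k)|\le e^{-ck^2}$ on $[-\pi,\pi]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p_0$ and the step law.

### 5.1 The likelihood ratio

Let $\xi=(p_1/p_0-1)/\chi$ and $\xi_n=\xi(Y_n)$. Let $P_0$ be the law under which the answers are iid with pmf $p_0$. Under $P_0$, the $\xi_n$ have mean 0 and variance 1, and $|\xi_n|\le(\min p_0)^{-1/2}$. Lemmas 1 to 5 hold uniformly over all iid noises with mean 0, variance 1 and a given bound on the third absolute moment.

A process is *predictable* if its value at time $n$ depends only on the coins and on $Y_1,\dots,Y_{n-1}$. A *strategy* is a predictable sequence of lines $(x_n)$. On predictable processes we use the inner product

$$\langle A,B\rangle=E_0\sum_{n\le N}A_nB_n$$

and its norm $\|\cdot\|$. A kernel $k_t(x)$ and a process $A$ define a *field*

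$$F_n(x)=\sum_{1\le s<n}k_{n-s}(x-x_s)\,\xi_sA_s .$$

The *operator* with kernel $k$ maps $A$ to the process $F_n(x_n)$. Let $\mathcal U_{t,t'}$ have kernel $q_u(x)\mathbf 1\{t\le u<t'\}$, and let $\mathcal U=\mathcal U_{1,N}$. All our upper bounds on operators are uniform over strategies.

Given the road, the likelihood ratio of the first $n$ answers with respect to $P_0$ is

$$Z_n=\prod_{s\le n}\big(1+\chi\xi_s\mathbf 1\{S_s=x_s\}\big)=1+\chi\sum_{s\le n}Z_{s-1}\mathbf 1\{S_s=x_s\}\,\xi_s. \tag{5}$$

Let $E_S$ average over the road with the answers held fixed, and put $A_n=E_S[Z_{n-1}\mathbf 1\{S_n=x_n\}]$. By (5) and the Markov property,

$$A=f+\chi\,\mathcal UA,\qquad f_n=q_n(x_n),\qquad E_0A_n=P(S_n=x_n). \tag{6}$$

Note that $\|f\|^2\le C\log2N$.

Let $\mathcal A$ be an event concerning the road. By (5), $E_S[\mathbf 1_{\mathcal A}Z_N]=P(\mathcal A)+\chi\sum_n\xi_nA_n'$, where $A'$ is predictable and $0\le A'\le A$. Hence, for every event $\mathcal B$ concerning the answers and coins,

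$$|P(\mathcal A\cap\mathcal B)-P(\mathcal A)P_0(\mathcal B)|\le\alpha:=\chi\|A\|.$$

Now

$$E|\hat S_n-S_n|=\sum_y\big[P(\hat S_n\le y<S_n)+P(S_n\le y<\hat S_n)\big],$$

and each term is at least $\min\{P(S_n>y),P(S_n\le y)\}-2\alpha$. These minima add up to $E|S_n|\ge c\sqrt n$. Keeping the terms with $|y|\le\sqrt{n/\alpha}$ and using Chebyshev's inequality for the others, we get

$$E|\hat S_n-S_n|\ge(1-C\sqrt\alpha)\,E|S_n|,\qquad n\le N. \tag{7}$$

**Proof of Theorem 1:** For fixed lines, the terms of $(\mathcal UA)_n$ are orthogonal. So $\|\mathcal U\|^2\le\sum_{t\le N}\max_xq_t(x)^2\le C\log2N$. If $\chi\|\mathcal U\|\le1/2$, then (6) gives $\|A\|\le2\|f\|$, and (7) gives the result. Otherwise the stated bound is trivial for large $C$. ■

For adaptive tests the terms are no longer orthogonal, and we need other estimates. A *grid of side $\ell$* is a partition of $\mathbb Z^2$ into cells of $\ell^2$ columns and $\ell$ lines, with an independent uniform shift. For a field $F$, let $\bar F_n=F_{n^*}(x^*)$, where $(n^*,x^*)$ is the first column and first line of the cell containing $(n,x_n)$. We also write $F$ for the process $F_n(x_n)$.

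For $0<k\le k_0=\min(1,1/\sigma)$, let $\mathcal E_k$ have kernel $(1-\sigma^2k^2/2)^{t-1}\cos kx$.

**Lemma 1**

*(a) $\|\mathcal U_{t,t'}\|\le C\log(2t'/t)$.*

*(b) Let $t'\le\ell^2$, and let $\Theta(t,x)$ be either $(1-|x|/\ell)_+$ or $(1-t/\ell^2)(1-|x|/\ell)_+$. The kernel $q_t(x)(1-\Theta(t,x))\mathbf 1\{t<t'\}$ and its translates in $x$ have operator norm at most $C$.*

*(c) If $F$ is the field of $\mathcal U_{t,t'}A$ and $t\ge\ell^2$, then $E_{\rm grid}\|F-\bar F\|^2\le C\|A\|^2$.*

*(d) A kernel $c_t\cos kx$ has operator norm at most $(\sum_t c_t^2)^{1/2}$. Moreover, for $t\ge k_0^{-2}$,*

$$\Big\|\,\mathcal U_{t,t'}-\frac1\pi\int_{1/\sqrt{t'}}^{1/\sqrt t}\mathcal E_k\,dk\Big\|\le C.$$

*When $A\equiv1$, the bounds in (a), (b) and (d) also hold in $L^2(P_0)$ at each fixed time $n$.*

**Proof of Lemma 1:** Let $\nabla$ be the difference operator in $x$. Suppose that $k_t$ vanishes outside $T\le t<2T$, that $\|k_t\|_2\le\lambda T^{-1/4}$, and that $\|\nabla k_t\|_2\le\lambda T^{-3/4}$. Every $g\in\ell^2(\mathbb Z)$ satisfies

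$$\sup g^2\le2\|g\|_2\|\nabla g\|_2\le T^{-1/2}\|g\|_2^2+T^{1/2}\|\nabla g\|_2^2 .$$

At a fixed $x$, the terms of $F_n(x)$ are orthogonal. Hence

$$E_0\sup_xF_n(x)^2\le\frac{2\lambda^2}T\sum_{T\le n-s<2T}E_0A_s^2, \tag{8}$$

and so $\|\sup_x|F(x)|\|\le C\lambda\|A\|$. By Plancherel's identity, $\|x^i\nabla^jq_t\|_2\le Ct^{(2i-2j-1)/4}$ for $i\le1$ and $j\le3$. Likewise, $q_{t+1}-q_t$ and its gradient obey the bounds for $\nabla^2q_t$ and its gradient. We now split the lags into dyadic ranges. In (a) we can take $\lambda=C$, and in (b) we can take $\lambda=C\sqrt T/\ell$.

For (c), write

$$|F_n(x_n)-\bar F_n|\le\ell\sup_x|\nabla F_n|+\sup_x|F_n-F_{n-d}|,$$

where $d=n-n^*$ is uniform on $\{0,\dots,\ell^2-1\}$. The first term has $\lambda=C\ell/\sqrt T$. For fixed $d$, the kernel of the second term is $q_u-q_{u-d}$ on $t+d\le u<t'$, where $\lambda=C\ell^2/T$. It also has two end pieces, each lying in one dyadic range, with $\lambda=C$. These values of $\lambda$ have a bounded sum, since $T\ge\ell^2$.

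The first claim of (d) follows by bounding the field by $|\sum_sc_{n-s}e^{-ikx_s}\xi_sA_s|$. For the second claim, use $q_u(x)=\pi^{-1}\int_0^\pi\varphi(k)^u\cos kx\,dk$. The error in operator norm at frequency $k$ is at most $C\sqrt{t'}$ if $k<1/\sqrt{t'}$, and at most $Ce^{-ck^2t}/k$ if $k>1/\sqrt t$. In between, completing the range of lags costs $C\sqrt t+Ce^{-ck^2t'}/k$, and replacing $\varphi(k)^u$ by $(1-\sigma^2k^2/2)^{u-1}$ costs $Ck$. Each error has a bounded integral over its range. ■

### 5.2 The constant $\kappa$ and the lower bounds on the error

For $\Lambda\ge1$, $w\in\mathbb C^\Lambda$ and $y\in\mathbb R$, define

$$r(w,y)=\operatorname{Re}\sum_{m=1}^\Lambda\frac{w_me^{imy}}m,\qquad (v_y)_m=me^{-imy},\qquad(\Omega w)_m=\frac{m^2}2w_m .$$

A *certificate* consists of a number $\Lambda$, a convex $C^3$ function $\Phi$ on $\mathbb C^\Lambda=\mathbb R^{2\Lambda}$ with bounded derivatives of orders 1 to 3, and numbers $g_0,\dots,g_\Lambda\ge0$, such that for all $w$ and $y$,

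$$r(w,y)-\Phi'(w)[\Omega w]+\tfrac12\Phi''(w)[v_y,v_y]\le g_0+\sum_{m=1}^\Lambda g_m|w_m|. \tag{9}$$

This is a Bellman inequality for a heat equation on the circle, driven by a point source of noise that a controller can move. With $H_\Lambda=\sum_{m\le\Lambda}1/m$, define

$$\frac{2\pi}\kappa=\inf_{\text{certificates}}\frac{g_0+\dots+g_\Lambda}{H_\Lambda},\qquad\gamma=\frac1{\kappa\sigma}. \tag{10}$$

The certificate $\Phi=0$, $g_0=0$, $g_m=1/m$ shows that $\kappa\ge2\pi$. We prove in Section 5.4 that $\gamma>0$, and we do not use this fact before then.

**Lemma 2** *For every $\gamma'>\gamma$ there is $C'$ such that, for all predictable $a_n\in\{0,1\}$ and $|A_n|\le a_n$,*

$$\langle a,\mathcal U_{t,t'}A\rangle\le\big(\gamma'\log(t'/t)+C'\big)\|a\|^2.$$

**Proof of Lemma 2:** Choose a certificate with $\Phi(0)=0$ and $g:=g_0+\dots+g_\Lambda<2\pi\sigma\gamma'H_\Lambda$. In this proof, constants may depend on it. By Lemma 1(a), we may assume that $t$ exceeds any given constant. Extend $a$ and $A$ by zero outside $\{1,\dots,N\}$, and let sums and norms run over all $n\ge1$.

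For $1/\sqrt{t'}\le h\le1/\sqrt t$, put $\eta=\sigma^2h^2$, $y_n=hx_n$, $w_1=0$ and

$$w_{n+1}=(1-\eta\Omega)w_n+\sqrt\eta\,A_n\xi_nv_{y_n}.$$

Then $r^h_n:=r(w_n,y_n)=\sigma h\sum_m(\mathcal E_{mh}A)_n$. By orthogonality, each coordinate of $w$ has norm at most $(1+C\eta)\|a\|$. Substitute $k=mh$ in the $m$-th term, and use $\|\mathcal E_k\|\le C/k$ to adjust the limits of integration. Lemma 1(d) then gives

$$\Big\|\int_{1/\sqrt{t'}}^{1/\sqrt t}r^h\,\frac{dh}h-\pi\sigma H_\Lambda\,\mathcal U_{t,t'}A\Big\|\le C\|a\|. \tag{11}$$

Put $\psi_n=\Phi'(w_n)[\Omega w_n]$ and $Q_n=\frac12\Phi''(w_n)[v_{y_n},v_{y_n}]\ge0$. By Taylor's formula, the conditional mean of $\Phi(w_{n+1})-\Phi(w_n)$ is

$$\eta(A_n^2Q_n-\psi_n)+O\big(\eta^{3/2}(a_n+|w_n|^2)\big).$$

Fix a large $K$. Let $\theta_n$ be the average of the last $\lceil K/\eta\rceil$ values $a_n,a_{n-1},\dots$, and let $\theta'_n$ be the average of the last $\lceil1/(K\eta)\rceil$ values. The increments of $\theta$ have norm at most $2\eta\|a\|/K$, and $\|\Phi(w)\|\le C\|a\|$. Multiplying Taylor's formula by $\theta_n$ and summing by parts, we obtain

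$$\langle\theta,\psi-A^2Q\rangle\le C(K^{-1}+\sqrt\eta)\|a\|^2.$$

Since $a_nQ_n\ge\theta_nA_n^2Q_n$, inequality (9) yields

$$\langle a,r^h\rangle\le(g+CK^{-1}+C\sqrt\eta)\|a\|^2+\langle a-\theta',\psi\rangle+\langle\theta'-\theta,\psi\rangle. \tag{12}$$

The second term is an average of $E_0\sum_na_n(\psi_n-\psi_{n+i})$ over $0\le i<1/(K\eta)$. We have

$$|\psi_n-\psi_{n+i}|\le C(1+|w_n|)\,|w_{n+i}-w_n|,\qquad\|w_{\cdot+i}-w\|\le C(\eta i+\sqrt{\eta i})\|a\|.$$

By the Cauchy-Schwarz inequality, the second term is at most $CK^{-1/2}\|a\|^2$.

The third term is at most $C\|a\|\,\|\theta'-\theta\|$. The map $a\mapsto\theta'-\theta$ is a convolution in time, and its multiplier at frequency $\omega\in[-\pi,\pi]$ is bounded by $CK\min(|\omega|/\eta,\eta/|\omega|)$. Plancherel's identity therefore gives

$$\int\|\theta'-\theta\|^2\,\frac{dh}h\le CK^2\|a\|^2.$$

Integrating (12) and using (11), we find that $\pi\sigma H_\Lambda\langle a,\mathcal U_{t,t'}A\rangle$ is at most

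$$\Big[\tfrac12\big(g+CK^{-1/2}+Ct^{-1/2}\big)\log\frac{t'}t+CK\sqrt{\log\frac{t'}t}+C\Big]\|a\|^2.$$

Taking $K$ and $t$ large proves the lemma. ■

Lemma 2 bounds an average. We next show that the bound holds pointwise, up to a small error, even with a slowly varying weight. Put $L=\log N$.

**Lemma 3** *Let $1\le t\le t'\le N$. Let $F$ be either the constant $N^{-1/2}$ or $|\mathcal U_{t,t'}f|/L$, for some predictable $f$ with $\|f\|\le1$. If $|A|\le F$, then, uniformly as $N\to\infty$,*

$$\big\|(|\mathcal U_{1,t}A|-\gamma LF)_+\big\|=o(L).$$

**Proof of Lemma 3:** Note that $\|F\|\le C$. Fix $\gamma'\in(\gamma,\gamma+1)$ and a large integer $b$. Put

$$\mathcal W_j=\mathcal U_{b^{2j-2},b^{2j}},\qquad g=\gamma'\log b^2.$$

Apply Lemma 2 with a constant between $\gamma$ and $\gamma'$. For large $b$, it gives $\langle a,\mathcal W_jA'\rangle\le g\|a\|^2$ whenever $|A'|\le a\in\{0,1\}$. Let $J$ be the largest integer with $b^{2J}\le t$, and define

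$$B_j=\Big(\sum_{j<i\le J}(\mathcal W_iA-gF)\Big)_+ .$$

Then $\|B_j\|\le CL$. We claim that

$$\langle B_j,\mathcal W_jA-gF\rangle\le CL+C_b, \tag{13}$$

where only $C_b$ depends on $b$.

Write $B=B_j$, and take a grid of side $\ell=b^j$. Both $B$ and $F$ are values of fields at $(n,x_n)$. Lemma 1(c) gives

$$E_{\rm grid}\|F-\bar F\|^2\le C/L^2,\qquad E_{\rm grid}\|B-\bar B\|^2\le C. \tag{14}$$

For a cell $R$, let $\mathbf 1_R$ be the process $\mathbf 1\{(n,x_n)\in R\}$. Put $\mathcal W^\circ=\sum_R\mathbf 1_R\mathcal W_j\mathbf 1_R$. Multiplications by the $\mathbf 1_R$ are mutually orthogonal projections, so $\|\mathcal W^\circ\|\le C_b$. Two points lie in the same cell with probability given by the second function $\Theta$ of Lemma 1(b). Hence

$$\langle B,\mathcal W_jA\rangle\le E_{\rm grid}\langle B,\mathcal W^\circ A\rangle+CL.$$

Let $\bar A$ be $A$ clipped to $[-\bar F,\bar F]$, so that $|A-\bar A|\le|F-\bar F|$. On a cell $R$, the values $\bar B$ and $\bar F$ are constant and are known before the first column of $R$. We may thus apply Lemma 2 to $a=\mathbf 1_R\mathbf 1\{\bar B\bar F>u\}$ and $A'=a\bar A/\bar F$. Integrating over $u>0$ and summing over $R$ gives

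$$\langle\bar B,\mathcal W^\circ\bar A\rangle\le g\langle\bar B,\bar F\rangle.$$

Removing the bars on both sides costs at most $C_b(\|B-\bar B\|\|F\|+\|\bar B\|\|F-\bar F\|)$. By (14), the mean of this cost is at most $C_b$. This proves (13).

Since $(u+v)_+^2\le u_+^2+2u_+v+v^2$, it follows that $\|B_{j-1}\|^2\le\|B_j\|^2+CL+C_b$. Summing over $j$,

$$\|B_0\|^2\le CL^2/\log b+C_bL.$$

The lags between $b^{2J}$ and $t$ contribute at most $C_b$ in norm, and $Jg\le\gamma'L$. The same argument applies to $-A$. Let $N\to\infty$, then $b\to\infty$, and finally $\gamma'\downarrow\gamma$. ■

**Lemma 4** *Let $s>0$ and $s\gamma<1$. There is $C_s$ such that $\|(1-\chi\mathcal U)^{-1}\|\le C_s$ for all small $\chi$, all $N\le e^{s/\chi}$ and all strategies.*

**Proof of Lemma 4:** Fix $\gamma'>\gamma$ and an integer $d$. For $0\le i\le d$, put $\mathcal P_i=\mathcal U_{1,N^{i/d}}/L$, and for $i<d$ put $\mathcal V_i=\mathcal P_{i+1}-\mathcal P_i$. For large $N$, Lemma 1(a) gives $\|\mathcal V_i\|\le C/d$.

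Let $\|f\|\le1$ and $F=|\mathcal V_if|$. By Lemma 3 and induction on $m$, the process $\mathcal P_i^m\mathcal V_if$ is within $o(1)$ in norm of a process bounded in absolute value by $\gamma'^mF$. So, for each fixed $m$,

$$\|\mathcal P_i^m\mathcal V_i\|\le\gamma'^m\,C/d+o(1).$$

Let $u_i(m)=\limsup_N\sup\|\mathcal P_i^m\|$, where the supremum is over strategies and noises. Let $\rho=\gamma'+C/d$. Expand $(\mathcal P_i+\mathcal V_i)^m$ into words, and write each word as

$$(\mathcal P_i^{m_k}\mathcal V_i)\cdots(\mathcal P_i^{m_1}\mathcal V_i)\,\mathcal P_i^{m_0}.$$

This gives $u_{i+1}(m)\le\sum_{m_0\le m}\rho^{m-m_0}u_i(m_0)$. Since $\mathcal P_0=0$, we obtain $u_d(m)\le(m+1)^d\rho^m$.

Choose $\gamma'$ and $d$ so that $s\rho<1$, and then $m$ so that $s^mu_d(m)<1/2$. For $N=\lfloor e^{s/\chi}\rfloor$ and small $\chi$, we have $\|(\chi\mathcal U)^m\|\le1/2$ and $\|\chi\mathcal U\|\le Cs$. This bounds the Neumann series. Shorter horizons follow by restriction, because $(\mathcal UA)_n$ involves only earlier times. ■

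### 5.3 The constant is attained

**Lemma 5** *For the horizon $N=T$, there is a deterministic strategy with $|x_n|\le\sqrt T\log T$ such that, as $T\to\infty$,*

$$\langle1,\mathcal U1\rangle\ge(\gamma-o(1))\,T\log T.$$

**Proof of Lemma 5:** We build a certificate by smoothing the value function of a control problem, in the spirit of Krylov (2000). By (10), that problem must then have a large value. Put

$$M=\lfloor\sqrt T\log T\rfloor,\quad h=2\pi/M,\quad\eta=\sigma^2h^2,\quad\Lambda=\lfloor\sqrt T\rfloor,\quad\varepsilon=(\log T)^{-1/2}.$$

Note that $\sqrt\eta\,\Lambda\le C\varepsilon^2$.

*Step 1: a smooth value function.* Let $\Gamma\in\mathbb C^\Lambda$ be a centered Gaussian vector whose real and imaginary parts are all independent, with variance $m$ in coordinate $m$. Let $\Gamma^1,\Gamma^2,\dots$ be independent copies. Consider

$$w_{n+1}=(1-\eta\Omega)w_n+\sqrt\eta\,\xi_nv_{y_n}+\varepsilon\big(1-(1-\eta\Omega)^2\big)^{1/2}\Gamma^n,$$

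where $y_n$ is any function of the past noises. Define

$$V(w)=\sup E\sum_{n\ge1}\eta(1-\eta)^{n-1}r(w_n,y_n),\qquad w_1=w.$$

For each control the payoff is affine in $w$. Hence $V$ is convex, and it is 1-Lipschitz for the norm $|d|_-=2\sum_m|d_m|/m^3$.

Let $\Phi(w)=EV(w+\varepsilon\Gamma)$ and $|d|_+^2=\sum_m|d_m|^2/m$. Putting one derivative on $V$ and the others on the Gaussian density gives

$$|\Phi''[d,d']|\le C\varepsilon^{-1}|d|_-|d'|_+,\qquad|\Phi'''[d,d',d'']|\le C\varepsilon^{-2}|d|_-|d'|_+|d''|_+ . \tag{15}$$

Split $v_y$ into blocks of coordinates $2^i\le m<2^{i+1}$. Block $i$ has $|\cdot|_-\le C2^{-i}$ and $|\cdot|_+\le C2^i$. Using the norm $|\cdot|_-$ for the highest of three blocks, we get

$$|\Phi'''[v_y,v_y,v_y]|\le C\varepsilon^{-2}\sum_{i\ge i'\ge i''}2^{-i+i'+i''}\le C\Lambda/\varepsilon^2\le C/\sqrt\eta. \tag{16}$$

*Step 2: a certificate.* Dynamic programming gives $V(w)\ge\eta r(w,y)+(1-\eta)EV(w_2)$ for every first control $y$. Replace $w$ by $w+\varepsilon\Gamma$ and average. The Gaussian part of the dynamics preserves the law of $\varepsilon\Gamma$. So, with $\zeta=\sqrt\eta\,\xi_1v_y$,

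$$\Phi(w)\ge\eta r(w,y)+(1-\eta)E\Phi(w+\zeta-\eta\Omega w).$$

By convexity, the last expectation is at least $E\Phi(w+\zeta)-\eta E\Phi'(w+\zeta)[\Omega w]$. By (15) and (16), this is at least

$$\Phi(w)+\tfrac\eta2\Phi''(w)[v_y,v_y]-\eta\Phi'(w)[\Omega w]-C\eta-C\eta\varepsilon\sum_m|w_m|/m.$$

Also, $\Phi(w)\le\Phi(0)+|w|_-$. Hence $(1-\eta)\Phi$ satisfies (9) with $g_m=2m^{-3}+C\varepsilon/m$ and any $g_0\ge\Phi(0)+C$.

Let $V_0\ge0$ be the value of the problem without the Gaussian term, started at $0$, with randomized controls allowed. Started from $\varepsilon\Gamma$, the state of the original problem is the state of this one plus a stationary process with marginal $\varepsilon\Gamma$. Therefore

$$\Phi(0)\le V_0+\varepsilon E\sup_yr(\Gamma,y)\le V_0+C\varepsilon\log\Lambda .$$

For the last inequality, each $r(\Gamma,y)$ is Gaussian with variance $H_\Lambda$. Its maximum over $\Lambda^2$ equally spaced points has mean at most $C\log\Lambda$, and the mean interpolation error is at most $C\Lambda^{-2}\sum_mE|\Gamma_m|\le C$.

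Since $H_\Lambda=\frac12\log T+O(1)$, definition (10) now implies

$$V_0\ge\pi\sigma(\gamma-o(1))\log T. \tag{17}$$

*Step 3: from the circle to the line.* Take a control whose payoff is within 1 of $V_0$. For it,

$$\frac{r(w_n,y_n)}{\pi\sigma}=\frac2M\sum_{m=1}^\Lambda\sum_{s<n}(1-\eta m^2/2)^{n-s-1}\cos(m(y_n-y_s))\,\xi_s .$$

Choose $z_n\in\{0,\dots,M-1\}$ with $hz_n$ within $h$ of $y_n$ modulo $2\pi$. We modify the sum, bounding each change in $L^2$ as in Lemma 1(d). Replacing $y$ by $hz$ moves each factor $e^{\pm imy}$ by at most $mh$, and so changes each inner sum by at most $C$. The same bound holds for replacing the power by $\varphi(mh)^{n-s}$. We then remove the lags $n-s\ge T$, and complete the outer sum to $M^{-1}\sum_{m\in\mathbb Z/M\mathbb Z}$. This costs at most

$$C\sum_{m\ge1}\frac{e^{-cm^2h^2T}}m+C\sum_{\Lambda<m\le M/2}\frac1m+\frac{\sqrt T}M=O(\log\log T).$$

By Fourier inversion, the resulting expression is

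$$\sum_{n-T<s<n}\ \sum_{i\in\mathbb Z}q_{n-s}(z_n-z_s+iM)\,\xi_s. \tag{18}$$

Let $x_n=(z_n+U)\bmod M$, where $U$ is independent and uniform on $\{0,\dots,M-1\}$. With $z=z_n-z_s$,

$$E_U\,q_t(x_n-x_s)=\sum_{|i|\le1}q_t(z+iM)\,(1-|z+iM|/M)_+ .$$

By Lemma 1(b), inserting these triangular factors into (18) costs $O(1)$. The terms with $|i|\ge2$ are negligible, because $P(|S_t|>M)\le2e^{-c\log^2T}$ for $t<T$. So (17) gives

$$\sum_{n\ge1}\eta(1-\eta)^{n-1}E(\mathcal U_{1,T}1)_n\ge(\gamma-o(1))\log T.$$

Cut time into blocks of length $T$. Each expectation above is $O(\log T)$, and the weights vary by a factor $1+o(1)$ within a block. Hence some block has an average of at least $(\gamma-o(1))\log T$. At the $i$-th time of that block, the terms with $s$ before the block contribute at most $C\log(2T/i)$, by Lemma 1(a). The average of this bound over $i$ is $O(1)$.

Regard the noise before the block as coins. This gives a randomized strategy with the required value, and some outcome of its coins does at least as well. ■

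### 5.4 Amplification

A *probe* is a strategy of fixed duration $T$ that tests only lines within a distance $R$ of a given center. It uses only its own answers and coins, which it draws as it goes. A *hit* is a time with $x_n=S_n$.

Let $P_z$ be the law when the road starts at position $z$ relative to the center, and let $u(z)$ be the expected number of hits under $P_z$. The *gain* of the probe is $G=T^{-1}\sum_zu(z)$. Summing (6) over starting points gives, for the horizon $T$,

$$GT=\langle1,(1-\chi\mathcal U)^{-1}1\rangle. \tag{19}$$

Let $u^*$ be the supremum, over $z$, over $0\le n\le T$ and over all histories up to time $n$, of the conditional expected number of hits at times $\ge n$.

Repeating a probe $k$ times at the same center preserves $R$. It also preserves $G$, because the walk preserves counting measure. The repeated probe satisfies

$$u^*_{\rm new}\le2u^*+C_0G\sqrt{kT}. \tag{20}$$

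Indeed, the current copy and the next one each contribute at most $u^*$. For $i\ge2$, the $i$-th later copy contributes at most $CGT/\sqrt{(i-1)T}$.

Call a probe *regular* if

$$T\ge T_0,\qquad R\le\sqrt T,\qquad u^*\le(C_0+2)G\sqrt T,$$

where the integer $T_0$ is chosen in the next proof. Let $a$ be a symbol that maximizes $\delta=p_1(a)-p_0(a)$. Then $c\chi\le\delta\le\chi$. Put $\beta=\delta G$.

**Lemma 6** *There are constants $T_0,\lambda,c>0$, depending only on the step law, with the following property. Given a regular probe, the symbol $a$, and a number $\hat p(a)$ within $2/\sqrt T$ of $p_0(a)$, one can construct a regular probe of duration $\lambda T$ and gain at least $G(1+c\min(\beta,1))$. The construction uses no other information about $p_0$ or $p_1$.*

**Proof of Lemma 6:** In this proof all constants depend only on the step law. Let $K$ and $K'$ be large. The construction has three stages.

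1. Run the probe once, and count the answers equal to $a$.
2. Draw $U$ uniformly from $[-K\sqrt T,K\sqrt T]$. If the count exceeds $\hat p(a)T+U$, keep the center. Otherwise, shift it by a uniform integer in $[-K'\sqrt T,K'\sqrt T]$.
3. Run the probe twice more, at the chosen center.

A hit in the first run requires the event $\mathcal R$ that the road enters $[-\sqrt T,\sqrt T]$ by time $T$. By Kolmogorov's inequality, $P_z(\mathcal R)\le\min(1,CT/z^2)$. Also, $u(z)\le u^*P_z(\mathcal R)$. So, for some constant $K_0$,

$$\sum_zP_z(\mathcal R)\le C\sqrt T,\qquad\sum_{|z|\le K_0\sqrt T}u(z)\ge GT/2. \tag{21}$$

Generate the answers from iid pairs $(Y^0_n,Y^1_n)$ with marginals $p_0$ and $p_1$, coupled so that $Y_n^0=a$ implies $Y_n^1=a$. The answer is $Y_n^1$ at a hit and $Y_n^0$ otherwise. The count minus $\hat p(a)T$ equals $\Sigma+\Delta$, where

$$\Sigma=\sum_{n\le T}\mathbf 1\{Y_n^0=a\}-\hat p(a)T,\qquad\Delta=\sum_{n\le T}\mathbf 1\{S_n=x_n,\ Y_n^1=a\ne Y_n^0\}.$$

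The variable $\Sigma$ is independent of the road, and $E\Sigma^2\le5T$. Let $H$ be the number of hits in the first run. Expanding the squares,

$$\sum_zE_z\Delta=\beta T,\qquad\sum_zE_z\Delta^2\le(1+2\delta u^*)\beta T,\qquad\sum_zE_zH^2\le2u^*GT. \tag{22}$$

Define

$$\rho(y)=\sum_zP_z(\Sigma\le U<\Sigma+\Delta,\ S_T=y).$$

We claim that

$$\sum_y\rho(y)\le C\min(\beta,1)\sqrt T,\qquad\sum_{|y|\le K\sqrt T}\rho(y)\ge c\min(\beta,1)\sqrt T. \tag{23}$$

The event in the definition of $\rho$ implies $\mathcal R$, and its probability over $U$ is at most $\Delta/(2K\sqrt T)$. This gives the upper bound.

For the lower bound, consider the probability measure $Q(\cdot)=(\beta T)^{-1}\sum_zE_z[\Delta;\,\cdot\,]$. By (22), $E_Q\Delta\le C(1+\beta)\sqrt T$. By the Markov property at each hit, $E_Q|S_T|\le C\sqrt T$. The $n$-th pair is independent of the event of a hit at time $n$ together with the other terms of $\Sigma$. Therefore

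$$Q\big(|\Sigma|>K\sqrt T/2\big)\le\frac1{GT}\sum_zE_z\big[H;\,|\Sigma|>K\sqrt T/2-2\big]\le\frac{(2u^*GT)^{1/2}(C\sqrt T/K^2)^{1/2}}{GT}\le\frac CK .$$

Here we used the Cauchy-Schwarz inequality, (21), (22), and the independence of $\Sigma$ and $\mathcal R$. We can thus fix $K$ so that the event

$$|\Sigma|\le K\sqrt T/2,\qquad\Delta\le K(1+\beta)\sqrt T,\qquad|S_T|\le K\sqrt T$$

has $Q$-probability at least $1/2$. On this event, the probability over $U$ that $\Sigma\le U<\Sigma+\Delta$ is at least $\Delta/(4K(1+\beta)\sqrt T)$. This proves (23).

Let $u_2(y)$ be the expected number of hits in two runs, with the road starting at $y$. Let $\tilde u_2$ be its average over the random shift. Both functions sum to $2GT$. The event $\{U<\Sigma\}$ is independent of the road. So the expected number of hits in stage 3, summed over $z$, is exactly

$$2GT+\sum_y\rho(y)\big(u_2(y)-\tilde u_2(y)\big).$$

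By (21) and the local limit theorem, we can choose $T_0$ so that

$$u_2(y)\ge\sum_zq_T(z-y)u(z)\ge cG\sqrt T\qquad\text{for }|y|\le K\sqrt T.$$

On the other hand, $\tilde u_2\le CG\sqrt T/K'$. For large $K'$, (23) shows that the three stages together have gain at least $G(1+c\min(\beta,1))$.

This composite probe has radius at most $(1+K')\sqrt T$, and its value of $u^*$ is at most three times the original one. By (20), a fixed number of repetitions makes it regular. ■

Iterating Lemma 6 gives $\beta_{k+1}\ge\beta_k(1+c\min(\beta_k,1))$. While $\beta_k\le1$, the reciprocal $1/\beta_k$ drops by at least a constant at each step. Afterwards $\beta_k$ grows geometrically. Hence, for $b\ge2$,

$$\beta_k\ge b\quad\text{whenever}\quad k\ge C(1/\beta_0+\log b). \tag{24}$$

Start from the probe that tests its center $T_0$ times. It is regular and has gain 1. Using $\hat p(a)=p_0(a)$, we obtain a probe of duration at most $e^{C/\chi}$ and gain at least $2/\chi$. If $\gamma$ were 0, this would contradict (19) and Lemma 4 as $\chi\to0$. Therefore $\gamma>0$, that is, $\kappa<\infty$.

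### 5.5 The tracker

For a strategy of duration $T\ge2$ and a function $\zeta$ on $\mathcal X$, put

$$\Psi(\zeta)=\frac1{T\log T}\sum_{s<n\le T}q_{n-s}(x_n-x_s)\,\zeta(Y_s).$$

Let $\hat p$ be a positive pmf, and let $\xi'$ have mean 0 and variance 1 under $\hat p$. The *seed* $(T,\hat p,\xi')$ is a deterministic strategy with $|x_n|\le\sqrt T\log T$ that maximizes the mean of $\Psi(\xi')$ when the answers are iid with pmf $\hat p$. There are finitely many candidates. For $T=1$, the seed tests its center once. Below, $|\cdot|$ is the Euclidean norm on $\mathbb R^{\mathcal X}$.

**Lemma 7** *Fix $0<\varepsilon<1/4$, and let $T$ be the largest power of 2 not exceeding $e^{(1-\varepsilon)/(\gamma\chi)}$. There is $\varepsilon'>0$ such that the following holds for all small $\chi$. If $|\hat p-p_0|\le2/(\sqrt T\log T)$ and $|\xi'-\xi|\le\varepsilon'$, then the seed $(T,\hat p,\xi')$ has $G\ge1/(2\varepsilon)$ and $u^*\le\sqrt T\log T$.*

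**Proof of Lemma 7:** By Lemma 5, the mean of $\Psi(\xi')$ under $\hat p$ is at least $\gamma-o(1)$. Centering $\zeta$ and applying Lemma 1(a) gives

$$\big(E_0\Psi(\zeta)^2\big)^{1/2}\le C|\zeta|+C\sqrt T\,|E_0\zeta(Y_1)|.$$

For $\zeta=\xi'$ and for $\zeta=\xi'-\xi$, the last term is $o(1)$. In particular, $\Psi(\xi')$ is bounded in $L^2$ under $p_0$, as it is under $\hat p$. The two laws of $T$ answers are at total variation distance at most $C\sqrt T|\hat p-p_0|=o(1)$. It follows that

$$E_0\Psi(\xi)\ge\gamma-C\varepsilon'-o(1).$$

Put $L=\log T$. Lemma 3 gives $\|\mathcal U1\|\le(\gamma+o(1))L\sqrt T$. Expanding the square,

$$\|\mathcal U1-\gamma L\|^2\le(C\varepsilon'+o(1))L^2T.$$

Let $g=1/(1-\chi\gamma L)$, which tends to $1/\varepsilon$. We have the identity

$$(1-\chi\mathcal U)^{-1}1-g=g\chi\,(1-\chi\mathcal U)^{-1}(\mathcal U1-\gamma L).$$

By (19) and Lemma 4, $|G-g|\le C_\varepsilon(\sqrt{\varepsilon'}+o(1))$. This gives the bound on $G$ for small $\varepsilon'$.

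Given any history, the rest of the seed is a strategy for a road with a known starting point. So (6), Lemma 4 and the Cauchy-Schwarz inequality give $u^*\le1+C_\varepsilon\sqrt{T\log T}$. ■

**Proof of Theorem 3:** *Construction.* A *blank* is a test in a line that the road cannot have reached, and such lines exist because the steps are bounded. Put $T_j=\lceil4^j/j^{12}\rceil$. A *trial of level $j$* around an estimate $\hat s$ lasts $2T_j$ columns and proceeds as follows.

1. Test $T_j$ blanks, and let $\hat p$ be their empirical pmf.
2. Draw uniformly a symbol $a'$, an integer $i\in\{0,\dots,2j\}$, a centered unit vector $\xi'\in L^2(\hat p)$, and a center within $j^22^j$ of $\hat s$.
3. Form the probe that repeats the seed $(2^i,\hat p,\xi')$ exactly $\lceil T_0+(\log2^i)^2\rceil$ times. Apply to it the construction of Lemma 6, with $a'$ and $\hat p(a')$, as many times as possible while its duration $T'$ is at most $T_j$.
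4. Run the resulting probe at the chosen center, and fill the remaining columns with blanks. Raise an *alarm* if the probe read $a'$ more than $\hat p(a')T'+j\sqrt{T'}$ times.

If $\hat p$ is not positive, or if the repeated seed is already longer than $T_j$, the trial tests only blanks and raises no alarm.

By Hoeffding's inequality, the probability of an alarm without a hit is at most $2e^{-j^2/2}$. Fix an absolute constant $j_0$ such that $\sum_{j\ge j_0}2j^{12}e^{-j^2/2}\le1/2$.

A *cycle* performs $j^{12}$ trials of level $j$, for $j=j_0,j_0+1,\dots$, and stops at the first alarm. The tracker announces $\hat s$ throughout the cycle. It then replaces $\hat s$ by the center of the last trial and starts a new cycle. Initially $\hat s=0$.

*Probability of an alarm.* We first find $j_1$ such that, for all $j\ge j_1$, a trial is *good* with probability at least $c/j$. Good means that $|\hat p-p_0|\le2/\sqrt{T_j}$, that $a'=a$, and that the final probe is regular with $\beta\ge j^2$. The first of these conditions has probability at least $3/4$, by Chebyshev's inequality.

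For (3), it is enough that also $i=0$. By (24), any sufficiently large $j_1$, depending on $p_0$ and $p_1$, will do.

For (4), fix $\varepsilon$, and require $2^i$ and $\xi'$ to be as in Lemma 7. For small $\chi$ this has probability at least $c/j$, where $c$ depends on $\varepsilon$ but not on $\chi$. By (20), the repeated seed is regular, and it has $\beta_0\ge\delta/(2\varepsilon)$. By (24), we can take

$$j_1=\Big\lceil\frac{1/\gamma+C_1\varepsilon}{\chi\log4}\Big\rceil \tag{25}$$

for small $\chi$, with $C_1$ independent of $\varepsilon$. In both cases we may assume that $j_1$ exceeds any given constant.

Consider the probe of a good trial, with the road started uniformly within $K_0\sqrt{T'}$ of its center. By (21) and (22), $E\Delta\ge c\beta\sqrt{T'}$ and $E\Delta^2\le C\beta^2T'$. The Paley-Zygmund inequality gives $P(\Delta>2j\sqrt{T'})\ge c$. Since $P(\Sigma<-j\sqrt{T'})\le5/j^2$, the probe raises an alarm with probability bounded below.

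Also, $T'\ge T_j/\lambda$. Hence, if the road is within $j^22^j/2$ of $\hat s$ at the midpoint of a trial of level $j\ge j_1$, the conditional probability of an alarm is at least

$$\frac cj\cdot\frac{\sqrt{T_j}}{j^22^j}\ge cj^{-9}.$$

*Stability.* Condition on the past at the start of a cycle. Let $z$ be the distance from $\hat s$ to the road at that time, and let $j_z$ be the least $j\ge j_1$ with $2^j\ge z$. Let $J$ be the last level of the cycle. Let $D_j$ be the largest displacement of the road from the start of the cycle to the scheduled end of level $j$, a period of at most $C4^j$ columns. For $j\ge j_z$,

$$P(J>j)\le P(D_j>j^22^j/4)+(1-cj^{-9})^{j^{12}}\le e^{-j^2}. \tag{26}$$

Fix $\nu\ge4$. From now on constants may depend on $\nu$. Let $z'$ be the distance at the start of the next cycle.

Suppose that the last trial contains a hit. Then $z'\le\sqrt{T_J}+O_J$, where $O_j$ is the largest oscillation of the road during one of the scheduled trials of level $j$. By Doob's inequality and a sum over these $j^{12}$ trials, the $L^{2\nu}$ norm of $\sqrt{T_j}+O_j$ is at most $C2^j/j$. By (26) and the Cauchy-Schwarz inequality, this case contributes to $Ez'^\nu$ at most

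$$C\sum_{j\le j_z}(2^j/j)^\nu+C\sum_{j>j_z}2^{j\nu}e^{-(j-1)^2/2}\le\tfrac18z^\nu+C2^{j_1\nu}.$$

The last inequality uses that $j_1$ is large and that $2^{j_z}\le\max(2z,2^{j_1})$.

Suppose instead that the last trial contains no hit. Then $z'\le z+J^22^J+D_J$. This happens at level $j$ with probability at most $2j^{12}e^{-j^2/2}$, and with total probability at most $1/2$. Since $(z+y)^\nu\le\frac54z^\nu+Cy^\nu$, this case contributes at most $\frac58z^\nu+C$.

Altogether,

$$Ez'^\nu\le\tfrac34z^\nu+C2^{j_1\nu}.$$

So the initial distance of every cycle has $\nu$-th moment at most $C2^{j_1\nu}$. By (26), the same is true of $W=z+D_J+2^J$.

A cycle lasts at most $CW^2$ columns, and the error in each of them is at most $W$. At most $N$ cycles start before time $N$. Hence, for every $b>0$,

$$e(N)\le b+C\sup_{\rm cycles}E[W^3;\,W>b]\le b+C2^{j_1\nu}b^{3-\nu}.$$

Taking $b=2^{j_1\nu/(\nu-2)}$ gives $\sup_Ne(N)\le C2^{j_1\nu/(\nu-2)}$. This proves (3). For (4), insert (25), recall that $1/\gamma=\kappa\sigma$, and let $\chi\to0$, then $\varepsilon\to0$ and $\nu\to\infty$. ■

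**Proof of Theorem 2:** Let $0<s<\kappa\sigma$ and $N_0=\lfloor e^{s/\chi}\rfloor$. For any tracker and any horizon $N\le N_0$, (6) and Lemma 4 give

$$\alpha=\chi\|A\|\le C_s\chi\sqrt{\log2N_0}\to0.$$

Together with (7) and $e^*\le e_0$, this proves (1).

Now assume the hypothesis of (2). For $n\ge N_0$, condition on the road, the answers and the coins up to column $n-N_0$. Applying (7) to the next $N_0$ columns gives $E|\hat S_n-S_n|\ge c\sqrt{N_0}$. Eventually $N\ge2N_0$, so $e^*(N)\ge ce^{s/(2\chi)}$. Letting $s\uparrow\kappa\sigma$ gives the lower bound in (2), and (4) gives the upper bound. Finally, $e_0(N)\ge c\sqrt N$, so $e^*(N)/e_0(N)\to0$. ■

## References

[1] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

[2] Q. Berger and H. Lacoin. Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. *Journal of the Institute of Mathematics of Jussieu*, 17, 2018.

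[3] F. Caravenna, R. Sun and N. Zygouras. Universality in marginally relevant disordered systems. *Annals of Applied Probability*, 27, 2017.

[4] R. M. Castro and E. Tánczos. Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. arXiv:1702.07899, 2017.

[5] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 28, 2018.

[6] D. Geman and B. Jedynak. An active testing model for tracking roads in satellite images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 18(1):1–14, 1996.

[7] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca. Bayesian monitoring of a diffusive particle in one dimension. arXiv:2609.28655, 2026.

[8] G. Giacomin, H. Lacoin and F. L. Toninelli. Marginal relevance of disorder for pinning models. *Communications on Pure and Applied Mathematics*, 63, 2010.

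[9] B. Jedynak and D. Karakos. Finding a needle in a haystack: conditions for reliable detection in the presence of clutter. Preprint, October 2006.

[10] S. W. P. Kim and A. Lamacraft. Planted directed polymer: inferring a random walk from noisy images. *Physical Review E*, 111:024135, 2025.

[11] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117, 2000.

[12] E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

[13] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58, 1952.

[14] A. L. Yuille and J. M. Coughlan. Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(2):160–173, 2000.

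[15] A. L. Yuille, J. M. Coughlan, Y. Wu and S. C. Zhu. Order parameters for detecting target curves in images: when does high level knowledge help? *International Journal of Computer Vision*, 41:9–33, 2001.
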